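# Least squares regularized with the $\ell_0$-norm reaches only $M^{2/3+o(1)}$ of the sparsity levels of a Gaussian dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $M\times N$ matrix with $M<N$ and let $d$ be a data vector. Every global minimizer of least squares regularized with $\beta\|\cdot\|_0$ solves a least squares problem constrained by $k$-sparsity. Some levels $k$, however, may be reached by no value of $\beta$. We determine, up to logarithmic factors, how many levels are reached when $A$ is Gaussian and $N$ is proportional to $M$. For any fixed $d\neq0$, the expected number lies between $cM^{2/3}$ and $M^{2/3}(\log M)^C$. The upper bound extends to the noisy linear model with coefficients of moderate size. Thus the two problems, often regarded as interchangeable, agree on a vanishing fraction of the sparsity levels.

**Keywords:** $\ell_0$-regularization; $k$-sparsity constraint; quasi-equivalence; Gaussian dictionary; regularization path; Gaussian surface area.

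## 1 Introduction

A sparse approximation of $d\in\mathbb R^M$ in a dictionary $A\in\mathbb R^{M\times N}$ is usually defined in one of two ways:

- by the regularized problem, for $\beta>0$,
$$(\mathcal R_\beta)\qquad \min_{u\in\mathbb R^N}\ \|Au-d\|^2+\beta\|u\|_0;$$
- by the constrained problem, for an integer $k$,
$$(\mathcal C_k)\qquad \theta(k):=\min\{\|Au-d\|^2:\ \|u\|_0\le k\}.$$

Here $\|u\|_0$ is the number of nonzero entries of $u$. The agreement between the two families is measured by the set of *reached levels*
$$J:=\{\|\hat u\|_0:\ \hat u\text{ is an optimal solution of }(\mathcal R_\beta)\text{ for some }\beta>0\}\subset\{0,\dots,M\}.$$
For generic data, if $k\in J$ then $(\mathcal C_k)$ and $(\mathcal R_\beta)$ have the same optimal set for an interval of values of $\beta$. If $k\le M$ is not in $J$, no choice of $\beta$ produces the solution of $(\mathcal C_k)$. The problems are *quasi-equivalent* when $|J|=M+1$. Our goal is to find the size of $J$ for a typical large instance.

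### 1.1 Related work

**On the two problems.** Nikolova [10] proved that quasi-equivalence holds exactly when the differences $\theta(k)-\theta(k+1)$ decrease strictly. She observed both outcomes on small random matrices. Soussen, Idier, Duan and Brie [13] describe the regularized path as the convex envelope of a Pareto frontier, and point out that the size of the nonconvex parts matters for the choice of a method. These criteria involve the optimal values of NP-hard problems and do not say how large $J$ is. The macroscopic behaviour of $\theta$ for Gaussian $A$ was studied by the replica method in [9]. The set $J$ depends on much finer information, and we know of no earlier proof even that $|J|=o(M)$ in this setting.

**On degrees of freedom.** Mikkelsen and Hansen [7] write the search degrees of freedom of Tibshirani [14] as an integral over the boundaries of the selection regions. They also relate such integrals to derivatives in $\beta$. Tibshirani and Rosset [15] bound the search degrees of freedom linearly in $N$. Lemma 6 below is a localized bound of this kind. Such bounds cannot suffice for our purpose, since they also hold for orthonormal bases, where every level is reached.

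**On spin glasses and random submatrices.** The idea behind Lemma 3 is the stability argument for the pseudogap in mean-field spin glasses [11, 8]. Large jumps of the ground state under a varying field were derived by the replica method in [6]. The selection of a random subset in Lemma 3 is in the spirit of one-sided discrepancy arguments [1]. Section 5 is related to recent work on the least singular value over all square submatrices of a Gaussian matrix [12], but we need more precision than the exponential rate.

### 1.2 Our goals and contributions

Let $A$ have independent standard Gaussian entries, with $N/M$ bounded away from $1$ and $\infty$.

- For every fixed $d\ne0$ and all large $M$ (Corollary 1),
$$\boxed{\,cM^{2/3}\ \le\ \mathbb E|J|\ \le\ M^{2/3}(\log M)^C.\,}$$
In particular, the probability of quasi-equivalence tends to zero.
- The upper bound extends to $d=Au_o+\text{noise}$, with no assumption on the support of $u_o$. It suffices that, for normalized columns, the coefficients exceed the noise level by at most a polylogarithmic factor (Theorem 1).
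- The exponent $2/3$ is attained near interpolation. For fixed $d$, the level $M-m$ is reached with probability tending to one when $M^{3/5}\le m=o(M^{2/3})$ (Theorem 2).

### 1.3 Outline of the paper

Section 2 collects probabilistic properties of the optimal supports. Section 3 describes what happens when two supports are optimal at once. In Section 4 we bound the Gaussian surface area of the set of such data and deduce the upper bound. Section 5 proves the lower bound.

### 1.4 Main notation and definitions

We write $\|\cdot\|$ for the Euclidean and operator norms, $x_-=\max(-x,0)$, and $A^+$ for the pseudo-inverse. The columns of $A$ are $a_i$, and $A_S$ is the submatrix indexed by $S$. Let $P_S$ be the orthogonal projector onto its range, and set
$$r_S=(I-P_S)d,\qquad R_S=\|r_S\|^2,\qquad m_S=M-|S|.$$

**H1** *The entries of $A$ are independent standard Gaussians, and $1+1/\lambda\le N/M\le\lambda$ for a fixed $\lambda\ge2$.*

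**H2** *One has $d=Au_o+z$, where $z$ is standard Gaussian and independent of $A$, and $u_o$ is deterministic with $\|u_o\|_\infty\le K/\sqrt M$.*

Since $J$ is unchanged when $d$ is rescaled, unit noise variance is no restriction. By rotation invariance, $J$ has the same law for any fixed $d\neq0$ as under H2 with $u_o=0$.

The positive constants $c,C$ depend only on $\lambda$, unless stated otherwise. In Sections 2–4 we assume H1 and H2 and set
$$\Lambda=\lceil C_0(K^2+\log N)\rceil,$$
with $C_0=C_0(\lambda)$ sufficiently large. We write $X\preceq Y$, or $Y\succeq X$, if $X\le\Lambda^CY$. We assume that $\Lambda\le M^{1/100}$, since Theorem 1 is trivial otherwise.

Three standard facts are used.

**(F1)** For an $i\times j$ standard Gaussian matrix $G$, with probability at least $1-2e^{-x^2/2}$, every unit vector $y$ satisfies $\big|\|Gy\|-\sqrt i\big|\le\sqrt j+x$ [3].

**(F2)** An $L$-Lipschitz function of a standard Gaussian vector falls below its mean by $x$ with probability at most $e^{-x^2/(2L^2)}$ [3].

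**(F3)** The squared distance from a unit vector of $\mathbb R^{i+j}$ to a uniform random $j$-dimensional subspace has law $\mathrm{Beta}(i/2,j/2)$. It is at most $x$ with probability at most $(e(i+j)x/i)^{i/2}$ [2, Lemma 2.2].

## 2 Preliminary results

### 2.1 Optimal supports and transitions

Almost surely, any $M$ columns of $A$ are linearly independent. Let $\mathcal S$ consist of the subsets of $\{1,\dots,N\}$ of size less than $M$, together with the single set $\{1,\dots,M\}$. The projectors $P_S$, $S\in\mathcal S$, are distinct.

Call $S\in\mathcal S$ *optimal* at $(d,\beta)$ if it minimizes $R_S+\beta|S|$. Then $J$ is the set of sizes of the sets that are optimal for some $\beta$. Comparison with $\{1,\dots,M\}$ gives
$$R_S\le\beta m_S\qquad\text{for optimal }S.\tag{2.1}$$

**Lemma 1** *Almost surely, the numbers $R_S$, $S\in\mathcal S$, are distinct, and no three points $(|S|,R_S)$ with different abscissae are collinear.*

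**Proof.** Each excluded relation is a quadratic equation in $d$. None holds identically, because an orthogonal projector is not a proper convex combination of two distinct orthogonal projectors. Given $A$, the vector $d$ has a density. $\square$

Thus there is a unique best set $S_k\in\mathcal S$ of each size $k$, and $J$ indexes the vertices of the lower convex hull of the points $(k,\theta(k))$. If $k<k'$ are consecutive in $J$, we call $(S,T)=(S_k,S_{k'})$ a *transition*. Its jump and its parameter are
$$\ell=|T|-|S|,\qquad \beta=(R_S-R_T)/\ell.$$
At this parameter $S$ and $T$ are the only optimal sets. There are $|J|-1$ transitions.

### 2.2 Regular supports

Given $S$ with $m=m_S\ge1$, set for $i\notin S$
$$b_i=\frac{(I-P_S)a_i}{\sqrt m},\qquad g_i=\langle b_i,d\rangle,\qquad B=(b_i)_{i\notin S},\qquad \delta_n=\sqrt{\frac{\Lambda n}{m}}.$$
Call $S$ *regular* if $m\ge M^{2/3}$, $\|A\|\le3\sqrt N$, and the following hold.

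**(R1)** $\big|\|Bx\|-\|x\|\big|\le\delta_n\|x\|$ for all $n$ and all $x$ with $\|x\|_0\le n$.

**(R2)** $\|(P_S-P_{S\setminus E})A_D\|\le\sqrt{\Lambda(|D|+|E|)}$ for all $D\subset S^c$ and $E\subset S$.

**(R3)** Let $j\ge1$, $t=\Lambda^4$ and $q=jt$, with $\delta_q\le1/4$. Take disjoint sets $D_0,D_1,\dots,D_t\subset S^c$ with $|D_0|=q$ and $|D_l|=j$ for $l\ge1$. Take any signs $\varsigma_i$ and put $y_l=\sum_{i\in D_l}\varsigma_ib_i$. Then for some $l\ge1$,
$$\sum_{i\in D_0}\langle\varsigma_ib_i,y_l\rangle_-\ \ge\ \frac q8\sqrt{\frac jm}.$$

Regularity depends on $(A,S)$ and not on $d$. By (R1), $\|B_D^\top B_D-I\|\le3\delta_n$ when $|D|\le n$ and $\delta_n\le1$.

**Proposition 1** *There is an event $\mathcal G$ of probability at least $1-M^{-3}$ on which the conclusion of Lemma 1 holds and, for every $k\le M-M^{2/3}$, the set $S=S_k$ is regular and satisfies:*

**(G1)** *$\langle a_i,r_S\rangle^2\le\Lambda R_S$ for all $i\notin S$;*

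**(G2)** *$\|A_D^\top r_S\|\ge|D|^{3/2}\sqrt{R_S}/(20N)$ for all $D\subset S^c$ with $|D|\ge\Lambda$;*

**(G3)** *$R_T\ge R_{S\cap T}\exp(-1-\Lambda|T\setminus S|/m_T)$ whenever $|S|<|T|<M$.*

**Proof.** The bound on $\|A\|$ follows from (F1). Every other condition concerns a nonempty set $D$ of unused columns. If $D\cap S_k=\emptyset$, then $S_k$ is the best $k$-subset of $D^c$, and the latter is a function of $(A_{D^c},d)$. So we fix $k$ and $D$, let $S$ be this subset, and take a union bound.

Let $\mathbb P_D$ be the law of $(A,d)$ obtained by replacing $A_D$ with an independent copy while keeping $(A_{D^c},d)$. Put $u=(u_o)_D$. The likelihood ratio $d\mathbb P/d\mathbb P_D$ is that of the pair $(A_D,A_Du+z)$ with respect to the product of its marginals. A Gaussian integral, row by row, shows that its second moment under $\mathbb P_D$ is $(1+\|u\|^2)^M\le e^{K^2|D|}$. Hence, for every event $\mathcal E$,
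$$\mathbb P(\mathcal E)\le e^{K^2|D|/2}\,\mathbb P_D(\mathcal E)^{1/2}.\tag{2.2}$$

Let $n=|D|+|E|$, where $E=\emptyset$ if the condition involves no removed columns. We claim that each instance of (R1)–(R3), (G1) and (G3) fails with $\mathbb P_D$-probability at most $Ce^{-c\Lambda n}$.

- For (R1), (R2) and (G1), this follows from (F1).
- For (G3), take $D=T\setminus S$ and $E=S\setminus T$, so that $n\le2|D|$. The ratio $R_T/R_{S\cap T}$ has law $\mathrm{Beta}(m_T/2,|D|/2)$, and (F3) gives the bound $e^{(1-\Lambda)|D|/2}$.
- For (R3), take $D=D_0\cup\dots\cup D_t$ and condition on everything except $A_{D_0}$. We may assume that (R1) holds on $D\setminus D_0$. Then $\|y_l\|\ge\frac34\sqrt j$, and the matrix $(y_1,\dots,y_t)$ has norm at most $\frac54\sqrt j$. The function
$$F(A_{D_0})=\sum_{l=1}^t\sum_{i\in D_0}\langle\varsigma_ia_i,y_l\rangle_-$$
has mean at least $qt\sqrt j/4$ and Lipschitz constant at most $\frac54\sqrt{qtj}$. Failure of (R3) implies $F<qt\sqrt j/8$. By (F2), this has probability at most $e^{-qt/200}$.

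For each $n$ there are at most $M(2N)^n$ instances of each condition. By (2.2), their total probability is at most $M^{-4}$ when $C_0$ is large.

For (G2) we argue under $\mathbb P$, with $n=|D|$. Given $(A_{D^c},d)$, the vector $A_D^\top r_S/\|r_S\|$ is Gaussian with covariance $I-uu^\top/(1+\|u\|^2)$. Its density is at most $(2\pi)^{-n/2}\sqrt{1+\|u\|^2}\le(2\pi)^{-n/2}M$. Its norm is therefore at most $x\sqrt n$ with probability at most $M(\sqrt e\,x)^n$. For $x=n/(20N)$ one has $\binom Nn(\sqrt e\,x)^n\le4^{-n}$. Summing over $k$ and $n\ge\Lambda$ completes the proof. $\square$

### 2.3 A bound on the optimal values

**Lemma 2** *For integers $M^{2/3}\le m\le M$, one has $\mathbb E\,\theta(M-m)\preceq m^2/M$.*

**Proof.** Note that $\mathbb E\|d\|^4\preceq M^2$. Let $m_1=\lfloor M/\Lambda^3\rfloor$. If $m\ge m_1$, use $\theta\le\|d\|^2$.

Otherwise, start from $S=\{1,\dots,M-m_1\}$. At each step, examine the next $\Lambda^2$ columns and add the best one, until $m_S=m$. At most $M+M/\Lambda\le N$ columns are needed.

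Put $y_i=z+\sum_{l\ge i}u_o[l]a_l$ and $\sigma_i^2=1+\sum_{l\ge i}u_o[l]^2$. Given $d,a_1,\dots,a_{i-1}$, the column $a_i$ is Gaussian with mean $u_o[i]y_i/\sigma_i^2$ and covariance $(1-u_o[i]^2/\sigma_i^2)I$. The scalar factor lies in $[\frac12,1]$. If $\|y_i\|\le2\sigma_i\sqrt M$, the mean has norm at most $2K$. In that case, with conditional probability at least $c$,
$$\langle a_i,r_S\rangle^2\ge8R_S\quad\text{and}\quad\|(I-P_S)a_i\|^2\le4m_S.$$
These inequalities give $R_{S\cup\{i\}}\le(1-1/m_S)^2R_S$.

Every step contains such a column, except with probability at most $Me^{-c\Lambda^2}+Ne^{-cM}\le M^{-4}$. Multiplying over the steps gives $\theta(M-m)\le\|d\|^2(m/m_1)^2$. On the exceptional event, use $\theta\le\|d\|^2$ and the Cauchy–Schwarz inequality. $\square$

## 3 Ties between optimal supports

The arguments of this section are deterministic.

### 3.1 Few columns are close to entering

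If $S$ is optimal, comparison with the addition of one column gives
$$|g_i|\le\sqrt\beta\,\|b_i\|\qquad(i\notin S).\tag{3.1}$$
If many columns were close to equality, a group of them could profitably enter together. The next lemma makes this precise. It has no counterpart for an orthonormal basis.

**Lemma 3** *Let $S$ be regular and optimal, $m=m_S$, and let $n$ be an integer with $1\le n\le m/\Lambda^8$. Set $\epsilon_n=\frac{\Lambda}{40}\sqrt{n/m}$. Then fewer than $2\Lambda^6n$ indices $i\notin S$ satisfy $|g_i|\ge(1-\epsilon_n)\sqrt\beta$.*

**Proof.** Put $j=\Lambda^2n$, $t=\Lambda^4$ and $q=jt$, so that $\delta_q\le\Lambda^{-1/2}$. Suppose there are $2q$ such indices. Changing the signs of columns, we may assume that $g_i>0$ for all of them.

For any subset $D'$ of these indices, one has $R_{S\cup D'}\le\|r_S-\sqrt\beta\sum_{i\in D'}b_i\|^2$. The optimality of $S$ therefore gives
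$$\Big\|\sum_{i\in D'}b_i\Big\|^2-|D'|\ \ge\ -2\epsilon_n|D'|.\tag{3.2}$$

Split the indices as in (R3), and take the $l$ provided there. Let $D'$ consist of $D_l$ and a random subset of $\{i\in D_0:\langle b_i,y_l\rangle<0\}$, each element being kept independently with probability $\kappa=\Lambda^{-3}$. By (R1) and (R3), the mean of the left side of (3.2) is at most
$$3j\delta_j-\frac{\kappa q}4\sqrt{\frac jm}+3\kappa^2q\delta_q+3\kappa q\delta_1\ \le\ \kappa q\sqrt{\frac jm}\Big(-\frac14+\frac9{\sqrt\Lambda}\Big).$$
The mean of $|D'|$ is at most $j+\kappa q\le2\kappa q$. So the mean of the right side is at least $-\frac1{10}\kappa q\sqrt{j/m}$, a contradiction. $\square$

### 3.2 Ties between nearby supports

A *tie* is an ordered pair $(S,T)$ of distinct sets, both optimal at $(d,\beta)$. For a tie we write
$$D=T\setminus S,\quad E=S\setminus T,\quad Q=S\cap T,\quad n=|D|+|E|,\quad m=m_S,$$
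$$\Delta=r_S-r_T,\qquad s=\|\Delta\|/\sqrt\beta.$$
The tie is *small* if $n\le m/\Lambda^{17}$, and *large* otherwise.

Suppose that $S$ is regular and put $V=(P_S-P_Q)A_D/\sqrt m$. Then $\|V\|\le\delta_n$ by (R2), and $(I-P_Q)A_D=\sqrt m\,(B_D+V)$. Since $A_D^\top r_T=0$ and $P_Q\Delta=0$,
$$g_D=(B_D+V)^\top\Delta,\qquad\text{hence}\qquad\|A_D^\top r_S\|\le\big(\sqrt m+2\sqrt{\Lambda n}\big)\|\Delta\|.\tag{3.3}$$

**Lemma 4** *Let $(S,T)$ be a tie with $S$ regular and $n\le m/\Lambda^2$. Put $\delta=\delta_n$.*

(i) *One has $s^2\ge n/2$.*

(ii) *There is $x\in\mathbb R^D$ with $(I-P_S)\Delta=B_Dx$, $\|x\|\le2\|\Delta\|$ and $\|g_D-x\|\le7\delta\|\Delta\|$.*

(iii) *If $|T|\ge|S|$, then $s\le4\sqrt n$, and at least $n/4$ indices $i\in D$ satisfy $|g_i|\ge(1-100\delta)\sqrt\beta$.*

**Proof.** Let $p_S=r_Q-r_S$ and $p_T=r_Q-r_T$, so that $\Delta=p_T-p_S$. Comparing $S$ and $T$ with $Q$ gives
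$$\|p_S\|^2=R_Q-R_S\ge\beta|E|,\qquad\|p_T\|^2=R_Q-R_T\ge\beta|D|.$$
Write $p_T=(B_D+V)x$. Then $B_Dx=(I-P_S)p_T=(I-P_S)\Delta$, so $\|x\|\le2\min(\|p_T\|,\|\Delta\|)$ by (R1).

(i) One has $|\langle p_S,p_T\rangle|=|\langle p_S,Vx\rangle|\le2\delta\|p_S\|\|p_T\|$. Hence $\|\Delta\|^2\ge(1-2\delta)\beta n$.

(ii) By (3.3), $g_D-x=(B_D^\top B_D-I)x+V^\top\Delta$. Its norm is at most $7\delta\|\Delta\|$.

(iii) Here $R_T\le R_S$, so $\|p_S\|\le\|p_T\|\le(1+2\delta)\|x\|$ and $\|\Delta\|\le2\|p_T\|\le3\|x\|$. By (ii),
$$\|g_D\|\ge(1-23\delta)\|p_T\|\ge(1-23\delta)\sqrt{\beta|D|}.$$
By (3.1), each $|g_i|$ is at most $(1+\delta)\sqrt\beta$. It follows that $\|p_T\|\le2\sqrt{\beta n}$, so $s\le4\sqrt n$. It also follows that
$$\sum_{i\in D}|g_i|\ \ge\ \|g_D\|^2/\max_{i\in D}|g_i|\ \ge\ (1-47\delta)\sqrt\beta\,|D|.$$
The nonnegative numbers $1+\delta-|g_i|/\sqrt\beta$ thus have mean at most $48\delta$ over $D$. At least half of them are at most $96\delta$, and $|D|\ge n/2$. $\square$

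### 3.3 A cutoff for large ties

Ties with $|S|=|T|$ occur on a null set of data, about which Proposition 1 says nothing. We therefore encode (G2) in a Lipschitz function of $d$. For regular $S$, define
$$h_S(d)=\min\big\{N|D|^{-3/2}\|A_D^\top r_S\|:\ D\subset S^c,\ |D|\ge m/\Lambda^3\big\},\qquad\chi_S=\chi\Big(\frac{\Lambda h_S}{\sqrt{\beta m}}\Big).$$
Here $\chi$ is $0$ on $[0,1]$, is $1$ on $[2,\infty)$, and is affine in between. If $S$ is not regular, set $\chi_S=0$.

The Lipschitz constant of $h_S$ is at most $3(N\Lambda^3/m)^{3/2}\le N/\Lambda$. Hence
$$\|\nabla\chi_S\|\le N/\sqrt{\beta m}.\tag{3.4}$$

**Lemma 5**

(i) *If $\chi_S>0$, then $R_S\ge c\beta m/\Lambda^2$.*

(ii) *If $(S,T)$ is a large tie and $\chi_S>0$, then $s\succeq m^{3/2}/M$.*

(iii) *On $\mathcal G$, every small transition $(S,T)$ with $m_S\ge M^{2/3}$ has $\chi_S=1$.*

**Proof.** If $\chi_S>0$, then $h_S\ge\sqrt{\beta m}/\Lambda$.

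(i) Taking $D=S^c$ in the definition gives $h_S\le C\sqrt{R_S}$.

(ii) There are three cases.

- If $n\le m/\Lambda^2$, Lemma 4(i) gives $s\succeq\sqrt m$.
- If $n>m/\Lambda^2$ and $|D|\ge n/3$, then (3.3) gives $h_S|D|^{3/2}/N\le3\Lambda\sqrt n\,\|\Delta\|$. Hence $s\succeq m^{3/2}/M$.
- If $n>m/\Lambda^2$ and $|D|<n/3$, then $R_T-R_S\ge\beta n/3$. By (2.1), $s\ge\sqrt{m+n/3}-\sqrt m\succeq\sqrt m$.

(iii) By Lemma 4(iii), some $|g_i|$ is at least $\sqrt\beta/2$. So $R_S\ge\beta m/(4\Lambda)$ by (G1). By (G2), $h_S\ge\sqrt{R_S}/20\ge2\sqrt{\beta m}/\Lambda$. $\square$

## 4 Most sparsity levels are not reached

### 4.1 Transitions and Gaussian surface area

Fix $A$ and $\beta$. Let $\varphi$ be the Gaussian density of $d$ given $A$, so that $\nabla\varphi=-z\varphi$. Let $U_S$ be the set of data for which $S$ is the only optimal set. These sets are open and semialgebraic, and they partition $\mathbb R^M$ up to a null set. Outside a set of dimension at most $M-2$, their boundaries are smooth hypersurfaces. Let $\Gamma_{S,T}$ be the part that has $U_S$ on one side and $U_T$ on the other.

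On $\Gamma_{S,T}$ the pair $(S,T)$ is a tie, and $\Delta\ne0$ almost everywhere for the surface measure $\mathcal H^{M-1}$. Indeed, if $|S|\neq|T|$ then $R_S\ne R_T$. If $|S|=|T|$, then $P_S-P_T$ is nonzero with zero trace, so its kernel has codimension at least two.

Since $\nabla(R_S-R_T)=2\Delta$, the outer normal of $U_S$ is $\hat\Delta=\Delta/\|\Delta\|$. For a locally Lipschitz field $v$ which grows polynomially, together with its derivatives, the Gauss–Green formula [4] gives
$$\sum_{T\neq S}\int_{\Gamma_{S,T}}\langle v,\hat\Delta\rangle\,\varphi\,d\mathcal H^{M-1}=\int_{U_S}\big(\operatorname{div}v-\langle v,z\rangle\big)\varphi.\tag{4.1}$$

For a function $f$ of $(A,d,\beta,S,T)$, define
$$\nu[f]=\mathbb E_A\int_0^\infty\sum_{S\ne T}\int_{\Gamma_{S,T}}f\,\varphi\,d\mathcal H^{M-1}\,\frac{d\beta}{\sqrt\beta}.$$
We write $\nu[f;\mathcal E]$ for $\nu[f\mathbf 1_{\mathcal E}]$. The measure $\nu$ is symmetric in $S$ and $T$.

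For $|S|<|T|$, the function $d\mapsto(R_S-R_T)/\ell$ has gradient $2\Delta/\ell$. The coarea formula [4] and Lemma 1 yield, for $f\ge0$,
$$\nu\big[f;\ |S|<|T|\big]=2\,\mathbb E\sum_{\text{transitions}}f\,\frac s\ell.\tag{4.2}$$

**Lemma 6** *Let $m_0\ge M^{2/3}$ and $0\le k^*<M$ be integers, and let $L\ge1$. Then*
$$\nu\big[s;\ m_S,m_T\le m_0,\ e^{-L}\le\beta/\theta(k^*)\le1\big]\preceq m_0L.$$

**Proof.** We may assume that $m_0\le M$. Restrict the optimization to the sets with $m_S\le m_0$. This can only enlarge their cells and the interfaces between them. An optimal set of the restricted problem satisfies $R_S\le\min\{\beta m_0,\theta(M-m_0)\}$.

Let $\psi=\psi_0(\log(\beta/\theta(k^*)))$, where $\psi_0$ is $1$-Lipschitz, takes values in $[0,1]$, equals $1$ on $[-L,0]$ and vanishes outside $[-L-1,1]$. Since $\sqrt{\theta(k^*)}$ is a $1$-Lipschitz function of $d$, one has $\|\nabla\psi\|\le2\sqrt{e/\beta}$.

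Apply (4.1) with $v=\psi r_S$ on each restricted cell, and sum over $S$. The two sides of an interface together contribute $\psi\langle r_S-r_T,\hat\Delta\rangle=\psi\|\Delta\|$. The integrand on the right is
$$\psi\,(m_S-\langle r_S,z\rangle)+\langle\nabla\psi,r_S\rangle\ \le\ m_0+\sqrt{\theta(M-m_0)}\,\|z\|+2\sqrt{em_0}.$$
For fixed $d$, it vanishes when $\log\beta$ is outside an interval of length $L+2$. Integrate against $d\beta/\beta$, take expectations, and use Lemma 2 with the Cauchy–Schwarz inequality. $\square$

**Lemma 7** *Let $S(\beta)$ denote an optimal set at $\beta$. Then*
$$\int_0^\infty\mathbf 1\{\chi_{S(\beta)}>0\}\,\frac{d\beta}\beta\preceq1\quad\text{almost surely},\qquad\text{and}\qquad\nu\big[\chi_S\,s/m_S\big]\preceq1.$$

**Proof.** Let $S$ be optimal with $\chi_S>0$, and let $m_0$ be the power of two with $m_0/2<m_S\le m_0$. Let $k^*$ be the least multiple of $\lfloor m_0/\Lambda^3\rfloor$ with $k^*\ge|S|$. Then $k^*<M$, and the number of possible pairs $(m_0,k^*)$ is $\preceq1$. Optimality, Lemma 5(i) and (2.1) give
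$$\beta\ \le\ R_S-\beta m_0/\Lambda^3\ \le\ \theta(k^*)\ \le\ R_S\ \le\ \beta M.$$
This proves the first claim. Lemma 6, with $2m_0$ and $L=\log M$, then bounds the part of $\nu[\chi_Ss/m_S]$ where $m_T\le2m_S$.

The remaining part comes from transitions $(T,S)$ with $m_T>2m_S>0$. There are at most $1+\log_2M$ of them. Each has $s^2\le4m_T\le8\ell$ by (2.1), so (4.2) concludes the proof. $\square$

### 4.2 The area of the small ties

The next result is the main step.

**Proposition 2** *One has $X:=\nu[\chi_S\sqrt{m_S};\ \text{small}]\preceq M$.*

**Proof.** By Lemmas 4(i), 5(ii) and 7, $\nu[\chi_S]$ is finite. Hence $X$ is finite, and the surface integrals below converge absolutely.

*Reduction to $|T|\ge|S|$.* Let $X_+$ be the part of $X$ where $|T|\ge|S|$. If $(S,T)$ is small and $|T|<|S|$, then $(T,S)$ is small and $m_T>m_S$. On $\mathcal G$, Lemma 5(iii) shows that $\chi_T=1$ whenever $\chi_S>0$. Outside $\mathcal G$, these ties contribute at most $4M^2\,\mathbb P(\mathcal G^c)\le1$, by (4.2) and $s\le2\sqrt M$. Hence
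$$X\le2X_++1.\tag{4.3}$$
For each power of two $n_0\le M$, let $X(n_0)$ be the part of $X_+$ where $n_0/2<n\le n_0$.

*A vector field.* Fix $n_0$ and put $q=2\Lambda^6n_0$. Let $S$ be regular with $n_0\le2m/\Lambda^{17}$, and let $\epsilon=\epsilon_{n_0}$ be as in Lemma 3. Let $\omega$ be $0$ on $[0,1-\epsilon]$, be $1$ on $[1-\epsilon/2,\infty)$, and be affine in between. Define
$$w_i=\operatorname{sign}(g_i)\,\omega\big(|g_i|/\sqrt\beta\big)\quad(i\notin S),\qquad v_S=\sqrt m\,\chi_S\,Bw.$$
For every other $S$, set $v_S=0$. This field moves the data towards the columns that are about to enter.

On the closure of $U_S$, Lemma 3 gives $\|w\|_0\le q$. Hence $\|w\|\le\sqrt q$ and $\|Bw\|\le2\sqrt q$. Moreover, almost everywhere in $U_S$,
$$\operatorname{div}(Bw)=\frac1{\sqrt\beta}\sum_i\omega'\big(|g_i|/\sqrt\beta\big)\|b_i\|^2\le\frac{8q}{\epsilon\sqrt\beta}\preceq\sqrt{\frac{n_0m}\beta}.$$
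Where $\chi_S>0$, Lemma 5(i) gives $\sqrt{\beta m}\preceq\|d\|$. Together with (3.4), this yields
$$\big|\operatorname{div}v_S-\langle v_S,z\rangle\big|\preceq\sqrt{n_0/\beta}\,\big(M+\|d\|\|z\|\big)\,\mathbf 1\{\chi_S>0\}$$
almost everywhere in $U_S$. By (4.1) and Lemma 7,
$$\nu\big[\langle v_S,\hat\Delta\rangle\big]\preceq\sqrt{n_0}\,M.\tag{4.4}$$

*Flux through large ties.* By Lemma 5(ii),
$$\|v_S\|\le2\sqrt{mq}\,\chi_S\preceq\sqrt{n_0}\,M\,\chi_S\,s/m.$$
By Lemma 7, large ties contribute $\preceq\sqrt{n_0}\,M$ in absolute value to the left side of (4.4).

*Flux through small ties.* Consider a small tie with $v_S\neq0$. Then $q+n\le5m/\Lambda^{11}$. By (R1) and Lemma 4(ii),
$$\begin{aligned}\langle Bw,\Delta\rangle=\langle Bw,B_Dx\rangle&\ge\langle w_D,g_D\rangle-13\,\delta_{q+n}\sqrt q\,\|\Delta\|\\&\ge\langle w_D,g_D\rangle-42\Lambda^{-2}\sqrt{n_0}\,\|\Delta\|.\end{aligned}$$
The term $\langle w_D,g_D\rangle$ is always nonnegative. For a tie counted in $X(n_0)$, one has $n_0\le2m/\Lambda^{17}$ and $100\delta_n\le\epsilon/2$. Lemma 4(iii) then gives
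$$\langle w_D,g_D\rangle\ge n\sqrt\beta/8\ge\sqrt{n_0}\,\|\Delta\|/50.$$

Inserting these bounds in (4.4) and dividing by $\sqrt{n_0}$, we obtain
$$\tfrac1{50}X(n_0)\le42\Lambda^{-2}X+\Lambda^CM.$$
There are at most $\Lambda$ values of $n_0$. Summing and using (4.3) gives $X\le4200\Lambda^{-1}X+\Lambda^CM$, with a new $C$. Since $X$ is finite and $\Lambda$ is large, the claim follows. $\square$

### 4.3 The upper bound

**Theorem 1** *Let H1 and H2 hold, with $M\ge3$. Then*
$$\mathbb E|J|\le CM^{2/3}(K^2+\log M)^C.$$

**Proof.** At most $M^{2/3}$ transitions have $m_S<M^{2/3}$, and the complement of $\mathcal G$ contributes at most $1$ to the expectation. All sums below are over transitions with $m_S\ge M^{2/3}$, and are set to zero outside $\mathcal G$.

*Small transitions.* They have $\chi_S=1$ and $s^2\ge n/2\ge\ell/2$. By (4.2) and Proposition 2,
$$\mathbb E\sum_{\text{small}}\sqrt{m_S/\ell}\preceq M.$$
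The intervals $(m_T,m_S]$ are disjoint, so $\sum\ell/m_S\le1+\log M$. By Hölder's inequality, the expected number of small transitions is at most
$$\Big(\mathbb E\sum\sqrt{m_S/\ell}\Big)^{2/3}\Big(\mathbb E\sum\ell/m_S\Big)^{1/3}\preceq M^{2/3}.$$

*Large transitions.* Group them according to the powers of two $m_0,n_0$ with $m_0/2<m_S\le m_0$ and $n_0\le|D|<2n_0$. There are $\preceq1$ groups. Since $|D|\ge n/2$, one has $n_0\succeq m_0$.

Fix a group. Cut the levels $k$ with $m_0/2<M-k\le m_0$ into $\preceq1$ blocks of at most $n_0$ consecutive integers. At most one transition starts in a given block and ends outside it. Consider those that start and end in a block whose first level is $k^*$.

They satisfy $|Q|=|T|-|D|\le k^*$, so $R_Q\ge\theta(k^*)$. By (G3),
$$e^{-L_0}\theta(k^*)\le R_T<R_S\le\theta(k^*),\qquad L_0=1+4\Lambda n_0/m_0\preceq n_0/m_0.$$
Consequently,
$$\sum\frac{\beta\ell}{R_S}\le\sum\log\frac{R_S}{R_T}\le L_0\preceq\frac{n_0}{m_0}.\tag{4.5}$$

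Since $R_S/M\le\beta\le R_S$, Lemma 6 applies with $L=L_0+\log M$. Together with (4.2), it gives $\mathbb E\sum s^2/\ell\preceq n_0$. On the other hand, (G2) and (3.3) give $\|\Delta\|\succeq n_0\sqrt{R_S}/M$. Therefore
$$\mathbb E\sum\frac{R_S}{\beta\ell}\preceq\frac{M^2}{n_0}.\tag{4.6}$$
By (4.5), (4.6) and the Cauchy–Schwarz inequality, the expected number of these transitions is $\preceq M/\sqrt{m_0}\le M^{2/3}$. $\square$

## 5 The exponent 2/3 is attained

In this section H1 holds and $M\to\infty$. We take
$$M^{0.55}\le m\le M^{0.7},\qquad k=M-m,$$
and all estimates are uniform in this range. A term is *negligible* if it is $O(e^{-cM\log M})$, where $c$ may depend on the parameter $\eta$ below.

We need to locate $\log\theta(k)$ to within $O(1/m)$, up to a random shift common to all levels. The shift is removed by the normalization
$$\xi_S=\frac{\|r_S\|}{\|A^+d\|},\qquad\vartheta_m=\min_{|S|=k}\xi_S^2=\frac{\theta(M-m)}{\|A^+d\|^2}.$$
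The joint law of the $\xi_S$ is the same for a fixed $d\ne0$ as for an independent standard Gaussian $d$. We use both descriptions.

### 5.1 One and two supports

Let $\rho>0$ be such that $\rho^2$ has the $\chi^2$ law with $N-M+1$ degrees of freedom, and set
$$\gamma_m=\frac{\Gamma(M/2)}{\Gamma(m/2+1)\Gamma(k/2)},\qquad\alpha_m=\frac{\gamma_m}{\mathbb E\rho^m},\qquad\bar n=\frac{k(N-k)}N.$$
One has $\gamma_m\ge1$ and $|\log\alpha_m|=O(m\log M)$.

**Lemma 8** *Fix $0<\eta<1/\lambda$ and $C_1>0$. Let $e^{-C_1M/m}\le\epsilon\le M^{-20}$. Let $|S|=|T|=k$, and write now $n=|S\setminus T|$ and $\xi=\max(\xi_S,\xi_T)$.*

(i) *$\mathbb P(\xi_S\le\epsilon)=(1+o(1))\,\alpha_m\epsilon^m$.*

(ii) *If $n\ge\eta M$, then*
$$\mathbb P(\xi\le\epsilon)\le(1+o(1))\,(\alpha_m\epsilon^m)^2\exp\Big(\frac{m^2}2\Big(\frac1n-\frac1{\bar n}\Big)\Big).$$

(iii) *If $1\le n<\eta M$, then $\mathbb P(\xi\le\epsilon)\le4M\alpha_m\epsilon^m(2eM\epsilon)^{\min(m,n)/2}$, up to a negligible term.*

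**Proof.** Let $\mathcal A$ be the event that $\|A\|\le M$ and that $\|A_U^\top y\|\ge\|y\|/M$ for all $y$ and all $U$ with $|U|\ge(1+\eta/2)M$. Its complement has negligible probability. Indeed, by (F1) we may assume that $\|A\|\le\sqrt{M\log M}$. It is then enough to check $\|A_U^\top y\|\ge2/M$ on a net of the sphere with at most $(3M^{3/2}\sqrt{\log M})^M$ points. Each check fails with probability at most $(4M^{-3/2})^{|U|}$, and there are at most $2^N$ sets $U$.

*Step 1: a power law.* Take either $T=S$ and $p=m$, or $n\ge\eta M$ and $p=2m$. Fix $A\in\mathcal A$ and let $d$ be standard Gaussian. The seminorm $\mathsf n(d)=\max(\|r_S\|,\|r_T\|)$ has kernel $\mathcal V=\operatorname{range}A_S\cap\operatorname{range}A_T$, of codimension $p$. Write $d=d_0+d_1$ with $d_0\in\mathcal V$ and $d_1\perp\mathcal V$. We claim that
$$\|d_1\|\le3M^2\,\mathsf n(d_1).$$
This is clear if $T=S$. Otherwise $|S\cup T|\ge(1+\eta/2)M$, so $P_Sd-P_Td=A_{S\cup T}x$ for some $x$ with $\|x\|\le2M\mathsf n(d)$. The point $P_Sd-A_Sx_S$ belongs to $\mathcal V$, which proves the claim.

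Since $\|A^+\|\le M$, the event $\{\xi\le\epsilon\}$ lies between the two events
$$\mathsf n(d_1)\le\epsilon\,(1\pm3M^3\epsilon)^{-1}\|A^+d_0\|.$$
The event $\|d_0\|>M$ has negligible probability. If $\|d_0\|\le M$ and $\epsilon\le M^{-10}$, the density of $d_1$ on these two sets is $(1+o(1))(2\pi)^{-p/2}$. Integrating over $d_1$, then $d_0$, then $A$, we find a number $\kappa$ independent of $\epsilon$ such that
$$\mathbb P(\xi\le\epsilon)=(1+o(1))\,\kappa\epsilon^p+\text{negligible},\qquad\text{uniformly for }0<\epsilon\le M^{-10}.\tag{5.1}$$

*Step 2: an independent scale factor.* Now take $d=e_1$. Let $\mathbf a^\top$ be the first row of $A$, and let $A'$ consist of the other rows. Write
$$\mathbf a=\rho\zeta+A'^\top y,\qquad\zeta\in\ker A',\quad\|\zeta\|=1.$$
Then $\rho$ has the law specified above and is independent of $(A',\zeta)$. Also $A^+e_1=\zeta/\rho$, so $\xi_S=\rho\|r_S\|$. With maxima over nonzero $x$ supported in $S$, one has the first formula below, and we define $\xi'_S$ by the second:
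$$\frac1{\xi_S}=\max_x\frac{\|Ax\|}{\rho\|A'x\|},\qquad\frac1{\xi'_S}=\max_x\frac{|\langle\zeta,x\rangle|}{\|A'x\|}.$$
On $\mathcal A$, one has $1/M\le\rho\le M$ and $\|y\|\le M^2$. So for any $S,T$, the variable $\xi'=\max(\xi'_S,\xi'_T)$ is independent of $\rho$ and satisfies
$$|1/\xi-1/\xi'|\le(1+\|y\|)/\rho\le2M^3\quad\text{on }\mathcal A.\tag{5.2}$$
In the two cases of Step 1, $\xi'$ therefore obeys (5.1) for $\epsilon\le M^{-11}$. Using independence and (5.2) again, we get for $\epsilon\le M^{-13}$
$$\mathbb P(R_S\le\epsilon^2,\ R_T\le\epsilon^2)=(1+o(1))\,\kappa\epsilon^p\,\mathbb E\rho^p+\text{negligible}.\tag{5.3}$$

*Step 3: the value of $\kappa$.* We evaluate (5.3) at $\epsilon=e^{-M/m}$. For $b\ge1$, the $\mathrm{Beta}(a,b)$ distribution function is at most $x^a\,\Gamma(a+b)/(\Gamma(a+1)\Gamma(b))$, with asymptotic equality when $bx\to0$. Since $R_S$ has law $\mathrm{Beta}(m/2,k/2)$, the case $T=S$ gives $\kappa=(1+o(1))\alpha_m$. With (5.1), this proves (i).

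For (ii), let $Q=S\cap T$. Given $A_Q$, the ratios $R_S/R_Q$ and $R_T/R_Q$ are independent with law $\mathrm{Beta}(m/2,n/2)$. Also $R_Q$ has law $\mathrm{Beta}((m+n)/2,(k-n)/2)$, with $R_Q=1$ if $n=k$. So the left side of (5.3) is at most
$$\epsilon^{2m}\Big(\frac{\Gamma((m+n)/2)}{\Gamma(m/2+1)\Gamma(n/2)}\Big)^2\,\mathbb ER_Q^{-m}=\gamma_m^2\epsilon^{2m}e^{\Psi(n)-\Psi(k)},$$
where
$$\Psi(x)=\log\frac{\Gamma((x+m)/2)\,\Gamma((x-m)/2)}{\Gamma(x/2)^2}.$$
Moreover, $\mathbb E\rho^{2m}=(\mathbb E\rho^m)^2e^{\Psi(N-k+1)}$. Hence
$$\kappa\le(1+o(1))\,\alpha_m^2\,e^{\Psi(n)-\Psi(k)-\Psi(N-k+1)}.$$
For $x\ge\eta M$, Taylor's formula gives
$$\Psi(x)=\frac{m^2}{2x}+O\Big(\frac{m^2}{M^2}+\frac{m^4}{M^3}\Big)=\frac{m^2}{2x}+o(1).$$
Since $1/k+1/(N-k)=1/\bar n$, claim (ii) follows.

*Step 4: nearby supports.* Let $1\le n<\eta M$ and $0<\epsilon'\le2\epsilon$. If $R_T\le\epsilon'^2$, then $R_T/R_Q\le\epsilon'$ or $R_Q\le\epsilon'$. In the second case $(R_Q-R_S)/(1-R_S)\le\epsilon'$. Each of these two ratios is independent of $R_S$. Their laws are $\mathrm{Beta}(m/2,n/2)$ and $\mathrm{Beta}(n/2,(k-n)/2)$. By (F3),
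$$\mathbb P(\xi/\rho\le\epsilon')\le2\gamma_m\epsilon'^m(eM\epsilon')^{\min(m,n)/2}.\tag{5.4}$$
One has $\mathbb E\rho^m=(1+o(1))\,m\int_1^Mx^m\,\mathbb P(\rho\ge x)\,dx/x$. So some $\rho_0\in[1,M]$ satisfies $\rho_0^m\,\mathbb P(\rho\ge\rho_0)\ge\mathbb E\rho^m/M$. Put $\epsilon'=(1+M^{-8})\epsilon/\rho_0$. By (5.2) and independence,
$$\mathbb P(\xi\le\epsilon)\,\mathbb P(\rho\ge\rho_0)\le\mathbb P(\xi/\rho\le\epsilon')+\text{negligible}.$$
Since $\mathbb P(\rho\ge\rho_0)\ge M^{-m-1}$, division by this probability leaves the last term negligible. Now (5.4) gives (iii). $\square$

### 5.2 The normalized optimal values

Define $\tau_m$ by
$$\binom N{M-m}\,\alpha_m\,\tau_m^{m/2}=1.$$
Let $G(m)=\log\binom N{M-m}+\log\alpha_m$, extended to real $m$ through the Gamma function. The standard bounds on the derivatives of $\log\Gamma$ give $G\asymp M$, $G'=O(\log M)$ and $G''=O(1/m)$. As $\log\tau_m=-2G(m)/m$,
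$$-\log\tau_m\asymp\frac Mm,\qquad(\log\tau_m)'\asymp\frac M{m^2},\qquad(\log\tau_m)''=O\Big(\frac M{m^3}\Big).\tag{5.5}$$

**Proposition 3** *Uniformly for $0\le x\le M$,*
$$\mathbb P(\vartheta_m\le\tau_me^{-2x/m})\le(1+o(1))e^{-x}.$$
*For every fixed $x>0$,*
$$\mathbb P(\vartheta_m>\tau_me^{2x/m})\le e^{-x}+o(1).$$

**Proof.** The first bound follows from Lemma 8(i) and a union bound.

For the second, let $Z$ count the $k$-sets with $\xi_S\le\epsilon:=\sqrt{\tau_m}\,e^{x/m}$. Then $\mathbb EZ=e^x+o(1)$. We split $\mathbb EZ(Z-1)$ according to $n=|S\setminus T|$.

By (5.5), $(2eM\epsilon)^{1/2}\le e^{-c_1M/m}$, where $c_1$ depends only on $\lambda$. Choose $\eta$ so small that $\binom Nn^2\le e^{c_1M/2}$ for $n<\eta M$. By Lemma 8(iii), the pairs with $1\le n<\eta M$ contribute at most
$$4Me^x\sum_{1\le n<\eta M}\binom Nn^2e^{-c_1M\min(1,\,n/m)}+o(1)=o(1).$$
For $n\le m$ we used $\binom Nn\le N^n$ and $M/m\gg\log N$.

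By Lemma 8(ii), the other pairs contribute at most
$$(1+o(1))\,e^{2x}\,\mathbb E\exp\big(Cm^2|n-\bar n|/M^2\big),$$
where $n$ is hypergeometric with mean $\bar n$. Hoeffding's inequality [5] gives $\mathbb P(|n-\bar n|\ge y)\le2e^{-2y^2/M}$. Since $m^2/M^{3/2}\to0$, the last expectation tends to one.

Hence $\operatorname{Var}Z\le e^x+o(1)$, and Chebyshev's inequality gives $\mathbb P(Z=0)\le e^{-x}+o(1)$. $\square$

### 5.3 The lower bound

**Theorem 2** *Let H1 hold and let $d\ne0$ be fixed. For every $\varepsilon>0$ there is $c_\varepsilon>0$, depending only on $\varepsilon$ and $\lambda$, such that for all large $M$,*
$$\mathbb P(M-m\in J)\ge1-\varepsilon\qquad\text{for all integers }M^{3/5}\le m\le c_\varepsilon M^{2/3}.$$

**Proof.** Fix $x\ge2$ with $5e^{-x}<\varepsilon$. Let $\mu=(\log\tau_m)'\asymp M/m^2$, so that $\mu\to0$ and $\mu m\to\infty$. Choose $c_\varepsilon$ so small that $\mu^2m\ge100x$. Put $j_0=\lceil2\mu^{-1}\log M\rceil=o(m)$ and $x_j=x+2\log|j|\le x|j|$.

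By Proposition 3, with probability at least $1-\varepsilon$,
$$\vartheta_m\le\tau_me^{2x/m}\quad\text{and}\quad\vartheta_{m+j}\ge\tau_{m+j}e^{-2x_j/(m+j)}\quad\text{for all }1\le|j|\le j_0.$$
On this event, write $y=\mu j$. By (5.5), for $1\le|j|\le j_0$,
$$\log\frac{\vartheta_{m+j}}{\vartheta_m}\ \ge\ y-O\Big(\frac{|j|}m\Big)|y|-\frac{6x|j|}m\ \ge\ y-\frac1{10}\min(y^2,|y|).$$
For the last inequality, note that $|j|/m=o(\min(1,|y|))$, that $6x|j|/m\le0.06\,\mu|y|$, and that $\mu\le\min(1,|y|)$.

The right side exceeds $\log(1+y)$ whenever $y>-1$ and $y\neq0$. Thus
$$\vartheta_{m+j}>(1+\mu j)\,\vartheta_m\tag{5.6}$$
for $1\le|j|\le j_0$. For $j<-j_0$, the right side of (5.6) is negative. For $j>j_0$, monotonicity gives
$$\vartheta_{m+j}\ge\vartheta_{m+j_0}\ge M^{1.8}\,\vartheta_m>(1+\mu j)\,\vartheta_m.$$
So (5.6) holds for every $j\ne0$ with $0\le m+j\le M$. This says that $M-m$ is the unique minimizer of $k'\mapsto\theta(k')+\beta k'$ for $\beta=\mu\,\theta(M-m)$. $\square$

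**Corollary 1** *Let H1 hold and let $d\neq0$ be fixed. For all large $M$,*
$$cM^{2/3}\le\mathbb E|J|\le M^{2/3}(\log M)^C.$$
*Moreover, $\log|J|/\log M\to2/3$ in probability.*

**Proof.** The upper bounds follow from Theorem 1 with $u_o=0$ and Markov's inequality. For the lower bounds, apply Markov's inequality to the number of missed levels in the range of Theorem 2. With probability at least $1-2\varepsilon$, at least half of these levels are reached, and then $|J|\ge c_\varepsilon M^{2/3}/3$. $\square$

## 6 Conclusions and future work

For a large Gaussian dictionary, the constrained problem offers far more solutions than the regularized one. For all but a fraction $M^{-1/3+o(1)}$ of the levels $k$, the solution of $(\mathcal C_k)$ cannot be obtained by tuning $\beta$, even with an exact global solver. The failure of quasi-equivalence seen on small examples in [10] is therefore the typical behaviour in high dimension.

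Several questions remain open. We have not determined whether the logarithmic factor is necessary. The lower bound is proved only for data independent of $A$. It comes from levels close to $M$, so the number of reached levels with $k\le M/2$ may be smaller; the analogy with [6] suggests $M^{1/2+o(1)}$. Non-Gaussian dictionaries, unbounded ratios $N/M$ and very strong signals are not covered.
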